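# LOCALISED APPROXIMATION BY NEURAL NETWORKS WITH A PRESCRIBED ACTIVATION FUNCTION

Claude

*Autonomous unpublished manuscript*

We study how the cost of localised approximation of the unit ball of $W^{1,p}([-1,1]^s)$, $s\ge2$, to accuracy $1/n$ depends on the activation function of a generalised translation network. For $p=\infty$ and a locally Hölder activation function, we show that the exponent of this cost is determined by a univariate Bernstein inequality. Under the derivative condition used by Hahm and Hong, the best general bound for $p=\infty$ is $n^{s+1}$, and not $n^{s+\delta}$. For locally Hölder nonpolynomial activation functions of polynomial growth, the best general bound is $n^{s+2s/p}$ if $2\le p<\infty$, and $n^s\log n$ if $p=\infty$ and $s\ge3$.

## 1. Introduction

Networks with one hidden layer and a continuous activation function $\phi$ can approximate every continuous function on a cube, unless $\phi$ is a polynomial [**9**]. Mhaskar [**13**] proved that $O(n^s)$ neurons give accuracy $1/n$ on the unit ball of $W^{1,p}([-1,1]^s)$ whenever $\phi$ is smooth near a point at which none of its derivatives vanishes.

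Chui, Li and Mhaskar [**5, 6**] asked for more. If the cube is cut into $n^s$ subcubes and the target function lives on a small block of them, then correspondingly few neurons should approximate it on the whole cube. The resulting cost $\widetilde E_{\phi;n,p,s}$ is defined in Section 2. It has order $n^s$ when a bounded number of neurons per subcube suffices. Extending [**6**], Hahm and Hong [**8**, Theorem 3.1] stated that

$$\widetilde E_{\phi;n,p,s}=O(n^{s+\delta})\quad\text{for every }\delta>0 \tag{1.1}$$

for all $p$ and all $\phi:\mathbb R^d\to\mathbb R$ satisfying Mhaskar's condition. They also gave the lower bound $cn^s\log n$ for $d<s$, by an argument whose test functions are normalised for $p=1$.

We ask for the best estimate that can stand in place of (1.1). Some change is necessary. In the proof of (1.1), a network which approximates a B-spline on $[-1,1]^s$ is evaluated on a cube of side $2n$, where it has not been controlled. We show that (1.1) is false in general, and that in the uniform norm the correct bound under Mhaskar's condition is $n^{s+1}$. We then determine exactly which locally Hölder functions satisfy (1.1) for $p=\infty$ and $s\ge2$. They include all nonpolynomial ones of polynomial growth. For these, $n^\delta$ can be replaced by $\log n$ when $s\ge3$, and the sine function shows that no further improvement is possible.

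Among related results, van Nuland [**15**] proved qualitative uniform approximation theorems on all of $\mathbb R^s$. Siegel and Xu [**17**] obtained rates for several general classes of activation functions, and Geuchen, Salanevich, Schavemaker and Voigtlaender [**7**] found the optimal rate when the activation function may be chosen freely. These rates do not take the support of the target function into account.

Our main step is to extract, from any network that violates a Bernstein inequality, a profile whose energy is controlled on a long interval. The choice of scale is in the spirit of Zalcman's rescaling lemma [**18**]. We insert the profile into the ridgelet formula of Murata [**14**] and Candès [**4**], and sample at random in the manner of Maurey and Barron [**2**]. The lower bounds for the sine use standard rank estimates for perturbed identity matrices (see Alon [**1**]).

## 2. Preliminaries

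Let $1\le d\le s$. We assume $s\ge2$ except in one remark. Activation functions are locally bounded Borel functions $\phi:\mathbb R^d\to\mathbb R$. We denote by $\Psi_{\phi;m,s}$ the set of networks

$$\sum_{k=1}^m a_k\phi(A_k\mathbf x+\mathbf b_k),\qquad \mathbf x\in\mathbb R^s,$$

with arbitrary $a_k\in\mathbb R$, $\mathbf b_k\in\mathbb R^d$ and real $d\times s$ matrices $A_k$. We put $\Psi_{\phi;0,s}=\{0\}$. For real $x\ge0$, let $E_{\phi;x,p,s}(f)$ be the distance in $L^p([-1,1]^s)$ from $f$ to $\Psi_{\phi;[x],s}$.

Let $V^p$ be the set of functions on $[-1,1]^s$ with $\|f\|_p+\sum_{i=1}^s\|\partial_if\|_p\le1$. This first order norm is the one described in words in [**8**] and used in its Lemma 4.4, although the displayed definition there also contains mixed derivatives. If $\operatorname{diam}f$ is the diameter of the essential support of $f$, the quantity studied in [**8**] is

$$\widetilde E_{\phi;n,p,s}:=\inf\Big\{t>0:\sup_{f\in V^p}E_{\phi;\Lambda(f,n,t),p,s}(f)\le 1/n\Big\},\qquad \Lambda(f,n,t):=\big((\operatorname{diam}f)^s+n^{-s}\big)t .$$

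Mhaskar's condition is the following.

**(M)** $\phi$ is infinitely differentiable near some point $\mathbf b$, and $D^{\mathbf k}\phi(\mathbf b)\ne0$ for all $\mathbf k\ge0$.

We call $\phi$ *locally Hölder* if, for some $\alpha\in(0,1]$, it satisfies a Hölder condition of order $\alpha$ on every compact set. The Hölder constants may grow arbitrarily fast with the set.

The univariate networks $\sum_{k\le m} a_k\phi(t\mathbf v_k+\mathbf b_k)$ form the set $\Psi_{\phi;m,1}$. The best constant in their Bernstein inequality is

$$B_\phi(m):=\sup\Big\{\frac{|G(t)-G(t')|}{|t-t'|}: G\in\Psi_{\phi;m,1},\ \sup_{[-1,1]}|G|\le1,\ -\tfrac12\le t<t'\le\tfrac12\Big\}\in[0,\infty].$$

We shall use its inverse function

$$\beta_\phi(x):=\min\{m\ge1:B_\phi(m)>x\},\qquad \min\emptyset:=\infty .$$

We write $L_s(n)=\log n$ for $s\ge3$ and $L_2(n)=(\log n)^2$. Further, $\mathbb B_R=\{\mathbf x\in\mathbb R^s:|\mathbf x|\le R\}$, $\Delta_hF(t)=F(t+h)-F(t)$ and $\widehat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. Positive constants $c,C$ may change from line to line.

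We use three known results.

**(A)** (Mhaskar [**13**, Theorem 2.1].) If $\phi$ satisfies (M), then $E_{\phi;m,p,s}(f)\le Cm^{-1/s}$ for $f\in V^p$, $1\le p\le\infty$.

**(B)** (Borwein and Erdélyi [**3**].) If $F(t)=\sum_{k=1}^Na_ke^{\lambda_kt}$ with real $a_k,\lambda_k$, then
$$|F'(t)|\le 2Nh^{-1}\sup_{[t-h,t+h]}|F|,\qquad h>0.$$
By letting exponents coalesce, this extends to real solutions of $\Pi(d/dt)F=0$, where $\Pi$ is a polynomial of degree $N$ with only real roots.

**(C)** (Ma, Siegel and Xu [**10**], based on Matoušek [**12**]; this form is [**16**, Theorem 2] with $k=0$.) Let $H$ be the characteristic function of $[0,\infty)$. For every probability measure $\tau$ on $S^{s-1}\times[-1,1]$ and every integer $\nu\ge1$ there is a probability measure $\tau'$ supported on at most $\nu$ points such that
$$\sup_{|\mathbf x|\le1}\Big|\int H(\mathbf u\cdot\mathbf x-b)\,d(\tau-\tau')(\mathbf u,b)\Big|\le C(s)\,\nu^{-(s+1)/(2s)} .$$

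## 3. Main Results

Our first theorem reduces localisation in the uniform norm to a question in one variable.

**Theorem 3.1.** *Let $s\ge2$, let $\phi$ be locally Hölder of order $\alpha$, and let $\delta>0$. Then, for $n\ge16s$,*

$$c\,n^s\beta_\phi(cn)\le\widetilde E_{\phi;n,\infty,s}\le C\,n^s\beta_\phi(Cn^{1+\delta})\,L_s(n),$$

*where $c$ depends only on $s$, and $C$ only on $s,\alpha,\delta$. In particular, (1.1) holds for $p=\infty$ if and only if $B_\phi(m)/m^k\to\infty$ as $m\to\infty$, for every $k$.*

For most activation functions in use, $B_\phi(m)$ is infinite for some $m$.

**Theorem 3.2.** *Let $s\ge2$ and let $\phi$ be locally Hölder. Suppose that either $\phi\notin C^\infty(\mathbb R^d)$, or $\phi$ has polynomial growth and is not a polynomial. Then $\beta_\phi$ is bounded and, for $n\ge2$,*

$$\widetilde E_{\phi;n,p,s}\le Cn^{s+2s/p}\quad(2\le p<\infty),\qquad \widetilde E_{\phi;n,\infty,s}\le Cn^sL_s(n),$$

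*where $C$ is independent of $n$.*

This applies to all four examples listed in [**8**]: the squashing function, generalised multiquadrics, the Gaussian and thin plate splines.

**Theorem 3.3.** *Let $\phi(\mathbf y)=\sin(y_1+\dots+y_d)$. Then, for all large $n$,*

$$\widetilde E_{\phi;n,p,s}\ge c\begin{cases}n^{2s}&\text{if }1\le p\le2,\\ n^{s+2s/p}&\text{if }2\le p<\infty,\\ n^s\log n&\text{if }p=\infty,\end{cases}$$

*where $c$ depends only on $p$ and $s$.*

This function satisfies (M). By (A), every $\phi$ with (M) has $\widetilde E_{\phi;n,p,s}\le Cn^{2s}$. Hence the three orders in Theorem 3.3 are exactly the worst possible among locally Hölder functions of polynomial growth satisfying (M), for every $d\le s$. The one case we leave unsettled is $s=2$, $p=\infty$, where our bounds differ by a factor $\log n$.

Without a growth condition the answer in the uniform norm changes by almost a full power of $n$.

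**Theorem 3.4.** *Every $\phi$ satisfying* (M) *has $\widetilde E_{\phi;n,\infty,s}\le Cn^{s+1}$. For $\phi(\mathbf y)=\exp(y_1+\dots+y_d)$ and $n\ge16s$ we have $\widetilde E_{\phi;n,\infty,s}\ge cn^{s+1}$. The constants depend only on $s$.*

Thus both estimates in Theorem 3.1 are attained: the lower one by the exponential and, for $s\ge3$, the upper one by the sine. Intermediate behaviour also occurs.

**Theorem 3.5.** *Let $\phi(\mathbf y)=e^t/(1+t^2)$, where $t=y_1+\dots+y_d$. Then, for $\delta>0$ and all large $n$,*

$$c\,n^{s+1/3}(\log n)^{-1/3}\le\widetilde E_{\phi;n,\infty,s}\le Cn^{s+1/2+\delta},$$

*where $c$ and $C$ are independent of $n$.*

We do not know the exact exponent in this example.

## 4. Proofs

Four lemmas are needed for Theorem 3.1. The first is a change of scale. Let $U^p(K)$ be the set of $g\in W^{1,p}(\mathbb R^s)$ which vanish outside $\mathbb B_K$ and satisfy $\|\nabla g\|_p\le1$.

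**Lemma 4.1.** *There is a constant $C_s$ with the following property. Let $A\ge1$ and $R=C_sAn$. Suppose that for all $K\in[1,R]$ and $g\in U^p(K)$ some network $P$ with at most $MK^s$ neurons satisfies $\|g-P\|_{L^p(\mathbb B_R)}\le A$. Then $\widetilde E_{\phi;n,p,s}\le (C_sA)^sMn^s$.*

PROOF: Let $f\in V^p$ and $D=\operatorname{diam}f$. Then $f$ has an extension $\widetilde f\in W^{1,p}(\mathbb R^s)$ with $\|\nabla\widetilde f\|_p\le c_0$ which is supported within distance $c_0D$ of a point $\mathbf x_0\in[-1,1]^s$, where $c_0=c_0(s)\ge1$. Indeed, if $D\ge1$ we reflect across all faces and multiply by a fixed cutoff. If $D<1$, the support meets at most one of each pair of opposite faces; we reflect across the faces that it meets and extend by zero.

Put $N=c_0An$, $K=\max\{1,c_0DN\}$ and $C_s=2\sqrt s\,c_0^2$. Then $K\le R$, and
$$g(\mathbf y)=c_0^{-1}N^{1-s/p}\widetilde f(\mathbf x_0+\mathbf y/N)$$
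belongs to $U^p(K)$. The cube corresponds to a subset of $\mathbb B_R$. Undoing the change of scale gives a network within $c_0A/N=1/n$ of $f$, with at most $MK^s\le\Lambda\big(f,n,(C_sA)^sMn^s\big)$ neurons. ∎

The next lemma produces the profile. It is essential that its constants do not depend on the weights or the Hölder constant of the network from which we start.

**Lemma 4.2.** *Let $0<\alpha\le1$ and let $r\ge2$ be an integer. There are a constant $C_0=C_0(\alpha,r)$ and a function $\mu\in C_c^\infty(\mathbb R)$ with $\int\mu=0$, depending only on $r$, with the following property. Suppose that $\phi$ is locally Hölder of order $\alpha$, $K\ge1$, $R\ge3K$ and $B_\phi(m)>C_0R^{1+1/(2r)}$. Then there is a compactly supported function $\psi$ which coincides on $[-R,R]$ with an element of $\Psi_{\phi;(r+2)m,1}$, such that*

$$|\psi(t)|\le C_0,\qquad|\psi(t)-\psi(t')|\le C_0|t-t'|^{\alpha/2},\qquad\|\psi\|_{L^2(I)}\le C_0 \tag{4.1}$$

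*for all $t,t'$ and all intervals $I$ of length at most $K$, and*

$$\|\mu*\psi\|_{L^2([-2K,2K])}=1. \tag{4.2}$$

PROOF: *Step 1: kernels.* Convolve the $(r+1)$-fold convolution power of the characteristic function of $[0,1]$ with a test function having suitable moments. This gives $\eta\in C_c^\infty(\mathbb R)$ such that $\widehat\eta(\tau)=1+O(\tau^{r+2})$ at $0$, and $\widehat\eta$ vanishes to order at least $r+1$ on $2\pi\mathbb Z\setminus\{0\}$. Put
$$\kappa(t)=2\eta(2t)-\eta(t),\qquad \gamma(t)=2\eta(2t)+\eta(t).$$
Then $\widehat\kappa$ vanishes to order at least $r+1$ on $4\pi\mathbb Z$, and to order at least $r+2$ at $0$.

If the transform of a test function $F$ vanishes on $4\pi\mathbb Z$, then $F=\Delta_{1/2}F_1$ with $F_1=-\sum_{k\ge0}F(\cdot+k/2)$, and $F_1$ has compact support by Poisson summation. Applying this $r+1$ times gives $\kappa=\Delta_{1/2}^{r+1}\mu$ with $\mu\in C_c^\infty$ and $\int\mu=0$. After a common dilation we may assume that $\eta,\kappa,\gamma,\mu$ are supported in $[-1,1]$, that $\int\eta=1$, and that
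$$\kappa=\Delta_h^{r+1}\mu,\qquad 0<(r+1)h\le1 .$$

*Step 2: decomposition.* Let $S=6R/c_1$, where $c_1=c_1(r)$ is specified in Step 3. By hypothesis and a dilation, there is $G\in\Psi_{\phi;m,1}$ with $|G|\le1$ on $[-S,S]$ whose Lipschitz constant on $[-S/2,S/2]$ exceeds $C_0c_1R^{1/(2r)}/6$. Redefine $G$ outside $[-S,S]$ by its values at the endpoints. Then $|G|\le1$ on $\mathbb R$, and $G$ is Hölder of order $\alpha$ on $\mathbb R$.

Write $\eta_i(t)=2^i\eta(2^it)$, and define $\kappa_i,\gamma_i$ in the same way. Since $\gamma_i*\kappa_i=\eta_{i+1}*\eta_{i+1}-\eta_i*\eta_i$, we have the uniformly convergent expansion
$$G=\eta*\eta*G+\sum_{i\ge0}G_i,\qquad G_i=\gamma_i*\kappa_i*G .$$
Define
$$\mathcal E(i,x)=\big\|(\kappa_i*G)(x+2^{-i}\,\cdot)\big\|_{L^2([-2K,2K])},$$
so that $\mathcal E(i,x)\le C(r)\sqrt K$. For $0\le k\le r+2$, the inequalities of Cauchy–Schwarz and Young give

$$|G_i^{(k)}(x)|\le C2^{ik}\min\{1,\mathcal E(i,x)\},\qquad\big\|G_i^{(k)}(x+2^{-i}\,\cdot)\big\|_{L^2([-K,K])}\le C2^{ik}\mathcal E(i,x). \tag{4.3}$$

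There exist $j_1\ge0$ and $|x_1|\le S/2$ with $\mathcal E(j_1,x_1)\ge\sqrt K\,2^{-rj_1}$. Otherwise (4.3) would bound the Lipschitz constant of $G$ on $[-S/2,S/2]$ by
$$C+C\sum_{i\ge0}2^i\min\{1,\sqrt K\,2^{-ri}\}\le CK^{1/(2r)},$$
which is impossible when $C_0$ is large.

*Step 3: choice of scale and position.* Let $\omega_i=2^{ri}$ for $i\le j_1$ and $\omega_i=2^{rj_1+\alpha(i-j_1)}$ for $i>j_1$. Thus $2^\alpha\le\omega_{i+1}/\omega_i\le2^r$ and $\omega_i\le2^{ri}$. Put $v(x)=1-|x|/S$. The supremum of
$$v(x)^r\omega_i\,\mathcal E(i,x),\qquad i\ge0,\quad |x|\le S,$$
is finite, because $G$ is Hölder and $\int\kappa=0$. It is at least $2^{-r}\sqrt K$. Choose $(j,z)$ at which at least half of the supremum is attained, and put $\mathcal E_0=\mathcal E(j,z)$. Then

$$\big(2^jv(z)\big)^r\mathcal E_0\ge2^{-r-1}\sqrt K . \tag{4.4}$$

Since $\mathcal E_0\le C(r)\sqrt K$, it follows that $2^jv(z)\ge c_1$ for a constant $c_1$ depending only on $r$, and not on $S$. This is the constant used in Step 2.

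For $|t|\le3R$ we now have $v(z+2^{-j}t)\ge v(z)/2$. Writing $\sigma_i=2^{j-i}$, we obtain from the choice of $(j,z)$ that

$$\mathcal E(i,z+2^{-j}t)\le2^{r+1}\mathcal E_0\,\varepsilon_i,\qquad\varepsilon_i:=\begin{cases}\sigma_i^{\,r}&\text{if }i\le j,\\ \sigma_i^{\,\alpha}&\text{if }i>j.\end{cases} \tag{4.5}$$

*Step 4: the profile.* Put $U(t)=G(z+2^{-j}t)/\mathcal E_0$. Define $U_i$ from $G_i$, and $U_*$ from $\eta*\eta*G$, by the same formula. By (4.3) and (4.5), for $|t|\le3R$ and $k\le r+2$,

$$|U_i^{(k)}(t)|\le C\sigma_i^{-k}\varepsilon_i,\qquad\|U_i^{(k)}\|_{L^2([t-K\sigma_i,\,t+K\sigma_i])}\le C\sigma_i^{1/2-k}\varepsilon_i . \tag{4.6}$$

By (4.4), $|U_*^{(k)}|\le C2^{-jk}/\mathcal E_0\le CK^{-1/2}$ for $k=r+1,r+2$. Split $U=U^-+U^+$, where $U^+=\sum_{i>j}U_i$. Let $I\subset[-3R,3R]$ have length at most $K$.

For $i\le j$, (4.6) gives $|U_i^{(r+1)}|+|U_i^{(r+2)}|\le C\sigma_i^{-1}$ on $[-3R,3R]$ and $\|U_i^{(r+1)}\|_{L^2(I)}\le C\sigma_i^{-1/2}$. Summing, we see that $(U^-)^{(r+1)}$ satisfies bounds of the form (4.1) on $[-3R,3R]$.

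For $i>j$, cover $I$ by $\sigma_i^{-1}$ of the intervals in (4.6). This gives $\|U_i\|_{L^2(I)}\le C\sigma_i^\alpha$. On $[-3R,3R]$ we also have $|U_i|\le C\sigma_i^\alpha$ and
$$|U_i(t)-U_i(t')|\le C\sigma_i^\alpha\min\{1,|t-t'|/\sigma_i\}\le C\sigma_i^{\alpha/2}|t-t'|^{\alpha/2}.$$
Hence $U^+$ too satisfies bounds of the form (4.1) on $[-3R,3R]$.

Now $\Delta_h^{r+1}U^-$ is $h^{r+1}$ times an average of translates of $(U^-)^{(r+1)}$ through distances at most $1$. Therefore $\Delta_h^{r+1}U$ satisfies such bounds on $[-2R,2R]$. It is a network with $(r+2)m$ neurons there, since only values of $G$ in $[-S,S]$ are used. Let $\psi$ be its product with the piecewise linear cutoff which is $1$ on $[-R,R]$ and $0$ outside $[-2R,2R]$. Then (4.1) holds if $C_0$ is large. On $[-2K,2K]$ we have
$$\mu*\psi=\kappa*U=(\kappa_j*G)(z+2^{-j}\,\cdot)/\mathcal E_0,$$
which gives (4.2). ∎

Fix $\rho\in C_c^\infty(\mathbb R^s)$, supported in $\mathbb B_1$, with $0\le\rho\le1$ and $\rho(0)=1$. We next build an approximate identity from $\psi$.

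**Lemma 4.3.** *Let $\psi$ be as in Lemma 4.2. There is a smooth function $\theta$, supported in $[-C_1K,C_1K]$, such that*

$$\int|\widehat\theta(\tau)|^2\big(|\tau|^{-s}+|\tau|^{-s-2}\big)\,d\tau\le C, \tag{4.7}$$

*and such that $\Phi(\mathbf x):=\int\rho(\mathbf w)\,(\theta*\psi)(\mathbf w\cdot\mathbf x)\,d\mathbf w$ satisfies*
$$\int\Phi=1,\qquad|\Phi(\mathbf x)|\le C(1+|\mathbf x|)^{-s-2}.$$
*The constants $C_1$ and $C$ depend only on $\alpha,r,s$.*

PROOF: For a real Schwartz function $\zeta$, define the real function $T\zeta$ by $\widehat{T\zeta}(\tau)=(i\tau)^{s+2}|\tau|^{-s}\widehat\zeta(\tau)$. The $L^2$ norms of this transform and of its derivative are bounded by Schwartz seminorms of $\zeta$. So $T$ is continuous into $L^1(\mathbb R)$. Its range contains all real Schwartz functions whose transform vanishes near $0$, and these approximate $\mu$ in $L^1$ because $\int\mu=0$. We may therefore fix $\zeta\in C_c^\infty(\mathbb R)$, depending only on $\alpha,r,s$, with $\|T\zeta-\mu\|_1\le1/(4C_0)$.

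By (4.1), (4.2) and Minkowski's inequality, $\|T\zeta*\psi\|_{L^2([-2K,2K])}\ge1/2$. Hence there is a function $u$, supported in $[-2K,2K]$, with
$$\|u\|_2\le2,\qquad(u*T\zeta*\psi)(0)=(2\pi)^{-s}.$$
Put $\theta=u*\zeta^{(s+2)}$. The support condition is clear, and (4.7) follows from Plancherel's theorem for $u$.

Let $\Gamma=\zeta*u*\psi\in C_c^\infty(\mathbb R)$, so that $\theta*\psi=\Gamma^{(s+2)}$. By (4.1) and the Cauchy–Schwarz inequality, $|u*\psi|\le C$. Thus $|\Gamma|+|\Gamma^{(s+2)}|\le C$, and $|\Phi|\le C$. Integrating by parts $s+2$ times in $\mathbf w$, in the direction of $\mathbf x$, gives $|\Phi(\mathbf x)|\le C|\mathbf x|^{-s-2}$. Finally,
$$\Phi(\mathbf x)=\frac1{2\pi}\int(i\tau)^{s+2}\,\widehat\Gamma(\tau)\,\widehat\rho(-\tau\mathbf x)\,d\tau ,$$
and Fubini's theorem yields
$$\int\Phi=(2\pi)^{s-1}\int(i\tau)^{s+2}|\tau|^{-s}\,\widehat\Gamma(\tau)\,d\tau=(2\pi)^s(u*T\zeta*\psi)(0)=1. \qquad∎$$

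**Lemma 4.4.** *Let $\phi$ be locally Hölder of order $\alpha$, and let $2\le p\le\infty$, $\delta>0$, $R\ge2$ and $1\le K\le R$. Put $M_p=R^{2s/p}$ for $p<\infty$ and $M_\infty=L_s(R)$. There is $C=C(\alpha,\delta,p,s)$ such that, if $\beta_\phi(CR^{1+\delta})$ is finite, every $g\in U^p(K)$ lies within distance $C$ in $L^p(\mathbb B_R)$ of a network with at most $CK^sM_p\,\beta_\phi(CR^{1+\delta})$ neurons.*

PROOF: Choose $r\ge2$ with $1/(2r)\le\delta$. Apply Lemma 4.2 with $(C_1+3)R$ in place of $R$ and with $m=\beta_\phi(CR^{1+\delta})$, and then apply Lemma 4.3. We have
$$\|g-g*\Phi\|_p\le\int|\mathbf y|\,|\Phi(\mathbf y)|\,d\mathbf y\le C,$$
so it suffices to approximate
$$g*\Phi(\mathbf x)=\iint a(\mathbf w,b)\,\psi(\mathbf w\cdot\mathbf x-b)\,db\,d\mathbf w,\qquad a(\mathbf w,b):=\rho(\mathbf w)\int g(\mathbf y)\,\theta(b-\mathbf w\cdot\mathbf y)\,d\mathbf y .$$
The function $a$ is supported in $\Omega=\{|\mathbf w|\le1,\ |b|\le(C_1+1)K\}$. For $(\mathbf w,b)\in\Omega$, the function $\psi(\mathbf w\cdot\mathbf x-b)$ agrees on $\mathbb B_R$ with a member of $\Psi_{\phi;(r+2)m,s}$.

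Put $q(\mathbf w)=|\mathbf w|^2+K^{-2}$. The Fourier transform of $a$ in $b$ is $\rho(\mathbf w)\widehat\theta(\tau)\widehat g(\tau\mathbf w)$. Plancherel's theorem, the substitution $\xi=\tau\mathbf w$, (4.7) and the inequalities of Poincaré and Hölder give
$$Z:=\iint qa^2\le C\big(\|\nabla g\|_2^2+K^{-2}\|g\|_2^2\big)\le CK^{s-2s/p}.$$
We may assume $Z>0$. Let $J=\int_{\mathbb B_1}d\mathbf w/q(\mathbf w)$. Then $c\le J\le C$ if $s\ge3$, and $c\le J\le C\log(2K)$ if $s=2$. Define probability densities on $\Omega$ by
$$\varpi_1=\frac{qa^2}Z,\qquad\varpi_2=\frac1{2(C_1+1)KJq},\qquad\varpi=\frac{\varpi_1+\varpi_2}2 .$$

Choose $(\mathbf w,b)$ with density $\varpi$, and let $X(\mathbf x)=a(\mathbf w,b)\psi(\mathbf w\cdot\mathbf x-b)/\varpi(\mathbf w,b)$. Its mean is $g*\Phi(\mathbf x)$. Put $\sigma^2=K^{s-2s/p}J$. From $\varpi\ge\varpi_1/2$ and the $L^2$ bound in (4.1),
$$\mathbb E\,X(\mathbf x)^2\le2Z\iint_\Omega\frac{\psi(\mathbf w\cdot\mathbf x-b)^2}{q(\mathbf w)}\,db\,d\mathbf w\le C\sigma^2 .$$
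From $\varpi\ge\sqrt{\varpi_1\varpi_2}$ we get $|a|/\varpi\le C\sigma\sqrt K$. So $X$ and its Hölder constant of order $\alpha/2$ are bounded by $C\sigma\sqrt K$.

Let $P$ be the average of $\nu$ independent copies of $X$. On $\mathbb B_R$ it is a network with $(r+2)m\nu$ neurons. Bernstein's inequality for bounded random variables gives, for each $\mathbf x$,

$$\mathbb P\big\{|P(\mathbf x)-g*\Phi(\mathbf x)|>y\big\}\le2\exp\Big(-\frac{c\,\nu y^2}{\sigma^2+y\sigma\sqrt K}\Big). \tag{4.8}$$

If $p=\infty$, take $\nu=\lceil\sigma^2\log R\rceil\le CK^sL_s(R)$. Since $\sqrt K\le C\sigma$, the right side of (4.8) is at most $2R^{-cy}$ for $y\ge1$. The Hölder constant of $P-g*\Phi$ is at most $CR^{s+1}$, so it is enough to bound this function on an $R^{-2(s+1)/\alpha}$-net of $\mathbb B_R$. Such a net can be chosen with at most $R^C$ points. A union bound, with $y$ a large constant, gives the required $P$.

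If $p<\infty$, take $\nu=\lceil K^sR^{2s/p}\rceil$. Then $\nu\ge K$, and $\sigma^2\le CK^s$, also for $s=2$. Integrating (4.8) gives
$$\mathbb E\,|P(\mathbf x)-g*\Phi(\mathbf x)|^p\le C(\sigma^2/\nu)^{p/2}\le CR^{-s}.$$
Integration over $\mathbb B_R$ shows that some $P$ has error at most $C$. ∎

PROOF OF THEOREM 3.1: The upper bound follows from Lemmas 4.1 and 4.4.

For the lower bound, let $f(\mathbf x)=\max\{0,\,4/n-|\mathbf x|/(2s)\}$. Then $f\in V^\infty$ and $\operatorname{diam}f=16s/n$. If $t>\widetilde E_{\phi;n,\infty,s}$, some network $P$ with $m\le((16s)^s+1)tn^{-s}$ neurons has $|f-P|\le3/(2n)$ on the cube. This holds at every point, since $P$ is continuous. The restriction $G$ of $P$ to the first coordinate axis belongs to $\Psi_{\phi;m,1}$ and satisfies
$$\sup_{[-1,1]}|G|\le\frac{11}{2n},\qquad G(0)-G\Big(\frac{8s}n\Big)\ge\frac1n .$$
Thus $B_\phi(m)\ge n/(44s)$, so $m\ge\beta_\phi(n/(45s))$, and the lower bound follows.

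The two bounds show that (1.1) holds for $p=\infty$ exactly when $\beta_\phi(x)=O(x^\delta)$ for every $\delta>0$. As $B_\phi$ is nondecreasing, this is equivalent to the stated condition. ∎

PROOF OF THEOREM 3.2: By Lemmas 4.1 and 4.4, it suffices to show that $B_\phi(m)=\infty$ for some $m$. Suppose that all $B_\phi(m)$ are finite. Let $g(t)=\phi(\mathbf b+t\mathbf e)$ with $|\mathbf e|=1$. Since $\Delta_h^kg$ has $k+1$ neurons,
$$\sup_{|t|\le R/4}|\Delta_h^{k+1}g(t)|\le B_\phi(k+1)\,\frac hR\,\sup_{|t|\le R}|\Delta_h^kg(t)|,\qquad0<h\le R/4 .$$
Iteration gives, with $C_k$ independent of $\mathbf b,\mathbf e,h,R$,
$$h^{-k}|\Delta_h^kg(0)|\le C_kR^{-k}\sup_{|\mathbf y-\mathbf b|\le R}|\phi(\mathbf y)|,\qquad0<h\le4^{-k}R .$$

Take $R=1$ and let $h\to0$. All the distributional derivatives $(\mathbf e\cdot\nabla)^k\phi$ are then locally bounded. They span all partial derivatives, so $\phi\in C^\infty$. If $\phi$ also has polynomial growth, take $k$ larger than the growth exponent and let $R\to\infty$. All derivatives of order $k$ vanish, so $\phi$ is a polynomial. Either hypothesis of the theorem is therefore contradicted. ∎

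PROOF OF THEOREM 3.3: Let $I_0=[-1/2,1/2]^s$. Fix a nonnegative $F\in V^p$ supported in $I_0$ with $a=\int F>0$. Put $N=an/8$, which we assume is at least $2$, and let $f(\mathbf x)=N^{s/p-1}F(N\mathbf x)$. Then $f\in V^p$ and $\operatorname{diam}f\le C/n$.

If $t>\widetilde E_{\phi;n,p,s}$, some network with $m\le Ctn^{-s}$ neurons is within $2/n$ of $f$. After rescaling we have $P\in\Psi_{\phi;m,s}$ with $\|F-P\|_{L^p([-N,N]^s)}\le a/4$. Define
$$h(\mathbf k)=a^{-1}\int_{\mathbf k+I_0}P,\qquad\mathbf k\in\mathbb Z^s,\quad\max_i|k_i|\le[N]-1 .$$
By Hölder's inequality, $h$ is within $1/4$ in $\ell^p$ of the unit vector at $\mathbf 0$.

Consider the matrix $M=(h(\mathbf k-\mathbf l))$ with $\mathbf k,\mathbf l\in\{1,\dots,[N]\}^s$, of order $S=[N]^s$. The translates of $P$ lie in a space spanned by $m$ sines and $m$ cosines, so $M$ has rank at most $2m$. Its diagonal entries are at least $3/4$, and its rows have $\ell^p$ norm at most $5/4$. The Cauchy–Schwarz inequality for singular values gives

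$$(\operatorname{tr}M)^2\le\operatorname{rank}M\cdot\sum_{\mathbf k,\mathbf l}M_{\mathbf k\mathbf l}^2 . \tag{4.9}$$

The squared $\ell^2$ norm of a row is at most $(25/16)S^{\max\{0,\,1-2/p\}}$. Hence $2m\ge(9/25)S^{\min\{1,\,2/p\}}$, which proves the theorem for $p<\infty$.

If $p=\infty$, the $S$ rows have mutual $\ell^\infty$ distances at least $1/2$. They lie in a ball of radius $5/4$ in a space of dimension at most $2m$. Comparison of volumes gives $S\le6^{2m}$, so $m\ge c\log n$. ∎

**Remark.** The restriction $s\ge2$ in Theorems 3.1 and 3.2 is needed. For $s=d=1$ and $\phi=\sin$, take $K=n^{1/3}$ and $f(x)=\max\{0,K/n-|x|/2\}$. If $t>\widetilde E_{\sin;n,\infty,1}$, some $P$ with $m\le(4K+1)t/n$ neurons is within $2/n$ of $f$. The matrix with entries $(n/K)P(2K(k-l)/n)$, of order $[K^2/2]$, differs from the identity by at most $2/K$ in each entry. By (4.9), $m\ge cK^2$. So $\widetilde E_{\sin;n,\infty,1}\ge cn^{4/3}$ for large $n$, although $\beta_{\sin}\equiv1$.

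PROOF OF THEOREM 3.4: For the exponential, (B) gives $B_\phi(m)\le4m$. So $\beta_\phi(x)\ge x/4$, and the lower bound follows from Theorem 3.1.

For the upper bound, let $1\le K\le R$ and $g\in U^\infty(K)$. By Lemma 4.1 it suffices to approximate $g$ on $\mathbb B_R$ with error $C$ using $CK^sR$ neurons. Fix a real Schwartz function $\chi$ on $\mathbb R^s$ with $\int\chi=1$ and $\widehat\chi$ supported in $\mathbb B_1$. Put $F=g*\chi$, so that $\|g-F*\chi\|_\infty\le C$.

We first represent $F$ by half-spaces, using the Radon transform as in [**11**]. Fourier inversion in polar coordinates gives
$$F(\mathbf x)=\int_{S^{s-1}}g_{\mathbf u}(\mathbf u\cdot\mathbf x)\,d\mathbf u,\qquad\widehat{g_{\mathbf u}}(\tau)=\tfrac12(2\pi)^{1-s}|\tau|^{s-1}\widehat F(\tau\mathbf u).$$
Since $\widehat F=\widehat g\,\widehat\chi$ is supported in $\mathbb B_1$ and $|g|\le K$, Plancherel's theorem yields
$$\iint|g_{\mathbf u}'(b)|^2\,db\,d\mathbf u=C\int|\xi|^{s+1}|\widehat F|^2\le C\|\nabla g\|_2^2\le CK^s$$
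and
$$\iint|b\,g_{\mathbf u}'(b)|^2\,db\,d\mathbf u\le C\int\big(|\xi|^{s-1}|\widehat F|^2+|\xi|^{s+1}|\nabla\widehat F|^2\big)\le C\|g\|_2^2+C\sum_i\|\nabla(x_ig)\|_2^2\le CK^{s+2}.$$
The Cauchy–Schwarz inequality with the weight $1+b^2/K^2$ now gives
$$V:=\iint|g_{\mathbf u}'(b)|\,db\,d\mathbf u\le CK^{(s+1)/2}.$$
As $g_{\mathbf u}$ vanishes at infinity, $F(\mathbf x)=\iint g_{\mathbf u}'(b)H(\mathbf u\cdot\mathbf x-b)\,db\,d\mathbf u$.

Choose $Y$ so large that the range $|b|>Y$ contributes at most $1$ to $V$. Apply (C), dilated by $Y$ and with $\nu=\lceil K^s\rceil$, to the positive and negative parts of the remaining measure. We obtain
$$F_1(\mathbf x)=\sum_{k=1}^{2\nu}a_kH(\mathbf u_k\cdot\mathbf x-b_k),\qquad\sum|a_k|\le V,$$
with $|F-F_1|\le C$ on $\mathbb B_Y$, where $C$ does not depend on $Y$. Also $|F-F_1|\le2V$ everywhere. Taking $Y$ large enough, we get $|F*\chi-F_1*\chi|\le C$ on $\mathbb B_R$.

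Now $F_1*\chi(\mathbf x)=\sum a_kh_k(\mathbf u_k\cdot\mathbf x)$, where $|\widehat{h_k'}(\tau)|=|\widehat\chi(\tau\mathbf u_k)|$. All derivatives of the $h_k$ are therefore bounded by a single constant. Replacing each $h_k$ by its Taylor polynomial at $0$ of degree $L=\lceil9R\rceil$ causes a total error on $\mathbb B_R$ of at most
$$CVR^{L+1}/(L+1)!\le CVe^{-R}\le C.$$

Finally, as in [**13**], let $\varphi(t)=\phi(\mathbf b+t\mathbf e_1)$ with $\mathbf b$ from (M). Uniformly on bounded sets,
$$\varepsilon^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl\varphi(l\varepsilon t)\longrightarrow\varphi^{(k)}(0)\,t^k\qquad(\varepsilon\to0).$$
So every polynomial of degree at most $L$ is a limit of combinations of the $L+1$ neurons $\varphi(l\varepsilon t)$, $0\le l\le L$. Altogether we use $2\nu(L+1)\le CK^sR$ neurons. ∎

One more lemma is needed for Theorem 3.5.

**Lemma 4.5.** *For the function $\phi$ of Theorem 3.5 and $m\ge2$,*
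$$cm^2\le B_\phi(m)\le Cm^3\log m .$$

PROOF: The univariate networks do not depend on $d$, so let $d=1$.

*Lower bound.* Since $e^{-lh}\phi(t+lh)=e^t/(1+(t+lh)^2)$, the function
$$F(t)=\frac{e^t}{k!}\Big(\frac d{dt}\Big)^k\frac1{1+t^2}=e^t\operatorname{Re}\big(i^k(1-it)^{-k-1}\big)$$
is a locally uniform limit of networks with $k+1$ neurons. For odd $k$ we have $|F'(0)|=k+1$. Also $|F(t)|\le e$ for $t\le1$, and $|F(t)|\le e^{k/4}2^{-k/2}\le1$ for $1\le t\le k/4$. Considering $F(kt/4)$ gives $B_\phi(k+1)\ge k(k+1)/(4e)$.

*Separating the exponents.* For the upper bound, write a network as
$$G(t)=\sum_{l=1}^m\frac{c_le^{a_lt}}{q_l(t)},\qquad q_l(t)=1+(a_lt+b_l)^2,$$
where terms with $c_l=a_l=0$ are allowed. Put $N=2m^2$ and $Q=\prod_l q_l/q_l(0)$. Suppose that $a\ge\max\{16N,|a_1|,\dots,|a_m|\}$. On $[-1,1]$ we then have

$$a^{-Cm}\le Q\le a^{Cm},\qquad|Q'/Q|\le ma . \tag{4.10}$$

Suppose also that $|G|\le M$ on $[-\ell,\ell]$, where $3/4\le\ell\le1$. Let $J\subset[-a,a]$ be a closed interval such that every $a_l\notin J$ has distance at least $2$ from $J$. Let $G_J$ be the sum of the terms with $a_l\in J$. We claim that

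$$|(QG_J)(t_0+z)|\le Ma^{CN}\max_{\lambda\in J}e^{\lambda\operatorname{Re}z}\qquad(t_0\in\mathbb R,\ |t_0|\le\ell-1/a,\ z\in\mathbb C,\ |z|\le2). \tag{4.11}$$

Indeed, $F=QG$ satisfies $\Pi(d/dt)F=0$, where $\Pi(\lambda)=\prod_l(\lambda-a_l)^{2m}=\sum_k\pi_k\lambda^k$ has degree $N$. Repeated use of (B) with $h=1/(aN)$ gives $|F^{(k)}(t_0)|\le Ma^{CN}$ for $k<N$. The Laplace transform of $F(t_0+\cdot)$ is $Y/\Pi$, where
$$Y(\lambda)=\sum_{k=1}^N\pi_k\sum_{j=0}^{k-1}\lambda^{k-1-j}F^{(j)}(t_0).$$
Consequently
$$(QG_J)(t_0+z)=\frac1{2\pi i}\oint e^{\lambda z}\,\frac{Y(\lambda)}{\Pi(\lambda)}\,d\lambda ,$$
where the contour consists of the points at distance $1$ from $J$. On it $|\Pi|\ge1$ and $|Y|\le Ma^{CN}$. This proves (4.11).

*Removing large exponents.* Let $A=C_2N\log N$, with $C_2$ a large absolute constant, and start with $M=\ell=1$. Suppose that $a=\max|a_l|>A$. Choose $a'\in[a/2,3a/4]$ so that no $|a_l|$ lies in $(a'-2,a')$. Apply (4.11) to $J=[a',a]$ with $t_0=\ell-1/a$, and to $-J$ with $t_0=-\ell+1/a$. In view of (4.10),
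$$|G_{\pm J}|\le M/a\quad\text{on }[-\ell+\varepsilon,\ell-\varepsilon],\qquad\varepsilon=CN(\log a)/a,$$
where $C$ does not depend on $C_2$. Also $|QG_{\pm J}|\le Ma^{CN}e^{-a/16}$ within distance $1/16$ of $[-1/2,1/2]$. By Cauchy's estimate and (4.10),
$$|G_{\pm J}'|\le Ma^{CN}e^{-a/16}\le M/a\quad\text{on }[-1/2,1/2]$$
if $C_2$ is large.

Replace $G$ by $G-G_J-G_{-J}$, $M$ by $M(1+2/a)$ and $\ell$ by $\ell-\varepsilon$, and repeat. The successive values of $a$ exceed $A$, and each is at most $3/4$ of the previous one. Hence $\sum1/a\le4/A$ and $\sum\varepsilon\le CN(\log A)/A\le1/4$, so $\ell\ge3/4$ and $M\le2$ throughout. The removed terms contribute at most $1$ to the derivative on $[-1/2,1/2]$. We may therefore assume that all $|a_l|\le A$ and that $|G|\le2$ on $[-3/4,3/4]$.

*The remaining terms.* Let $|t_0|\le1/2$. By (4.11) with $a=A$ and $J=[-A,A]$, we have $|QG|\le e^{CA}$ on the disc $|z-t_0|\le1/4$. For $a_l\ne0$, let $z_l$ be the zero of $q_l$ in the upper half-plane, so that $\operatorname{Im}z_l=1/|a_l|\ge1/A$. Put $W(z)=\prod(z-z_l)/(z-\overline{z_l})$.

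On the upper half of the disc, $|Q(z)/W(z)|\ge Q(\operatorname{Re}z)\ge A^{-Cm}$. So $GW$ is analytic and bounded by $e^{CA}$ there, and it is bounded by $2$ on the diameter. The two-constants theorem gives
$$|G(z)W(z)|\le2e^{CA\operatorname{Im}z},\qquad|z-t_0|\le1/8,\quad\operatorname{Im}z\ge0 .$$
If $0\le\operatorname{Im}z\le1/(8mA)$, then $|W(z)|\ge(1+1/m)^{-m}\ge1/e$. By symmetry, $|G|\le C$ on the disc of radius $1/(8mA)$ about $t_0$, in which $G$ has no pole. Cauchy's estimate gives $|G'(t_0)|\le CmA\le Cm^3\log m$. ∎

PROOF OF THEOREM 3.5: Lemma 4.5 gives $c(x/\log x)^{1/3}\le\beta_\phi(x)\le Cx^{1/2}$ for large $x$. Both bounds now follow from Theorem 3.1. ∎

## References

[1] N. Alon, 'Perturbed identity matrices have high rank: proof and applications', *Combin. Probab. Comput.* **18** (2009), 3–15.

[2] A.R. Barron, 'Universal approximation bounds for superpositions of a sigmoidal function', *IEEE Trans. Inform. Theory* **39** (1993), 930–945.

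[3] P. Borwein and T. Erdélyi, 'A sharp Bernstein-type inequality for exponential sums', *J. Reine Angew. Math.* **476** (1996), 127–141.

[4] E.J. Candès, 'Harmonic analysis of neural networks', *Appl. Comput. Harmon. Anal.* **6** (1999), 197–218.

[5] C.K. Chui, X. Li and H.N. Mhaskar, 'Neural networks for localized approximation', *Math. Comp.* **63** (1994), 607–623.

[6] C.K. Chui, X. Li and H.N. Mhaskar, 'Limitations of the approximation capabilities of neural networks with one hidden layer', *Adv. Comput. Math.* **5** (1996), 233–243.

[7] P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender, 'On best approximation by multivariate ridge functions with applications to generalized translation networks', arXiv:2412.08453.

[8] N. Hahm and B.I. Hong, 'Extension of localised approximation by neural networks', *Bull. Austral. Math. Soc.* **59** (1999), 121–131.

[9] M. Leshno, V. Lin, A. Pinkus and S. Schocken, 'Multilayer feedforward networks with a nonpolynomial activation function can approximate any function', *Neural Networks* **6** (1993), 861–867.

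[10] L. Ma, J.W. Siegel and J. Xu, 'Uniform approximation rates and metric entropy of shallow neural networks', *Res. Math. Sci.* **9** (2022), Paper 46.

[11] T. Mao, J.W. Siegel and J. Xu, 'Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform', arXiv:2408.10996.

[12] J. Matoušek, 'Tight upper bounds for the discrepancy of half-spaces', *Discrete Comput. Geom.* **13** (1995), 593–601.

[13] H.N. Mhaskar, 'Neural networks for optimal approximation of smooth and analytic functions', *Neural Computation* **8** (1996), 164–177.

[14] N. Murata, 'An integral representation of functions using three-layered networks and their approximation bounds', *Neural Networks* **9** (1996), 947–956.

[15] T.D.H. van Nuland, 'Noncompact uniform universal approximation', arXiv:2308.03812.

[16] J.W. Siegel, 'Optimal approximation of zonoids and uniform approximation by shallow neural networks', arXiv:2307.15285.

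[17] J.W. Siegel and J. Xu, 'Approximation rates for neural networks with general activation functions', *Neural Networks* **128** (2020), 313–321.

[18] L. Zalcman, 'A heuristic principle in complex function theory', *Amer. Math. Monthly* **82** (1975), 813–817.
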